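\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[round]{natbib}

\newcommand{\A}{\mathrm{A}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\M}{\mathrm{M}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Lh}{\widehat{L}_n}
\newcommand{\Mh}{\widehat{\mathrm{M}}_n}
\newcommand{\Mopt}{\mathcal{M}^\ast}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}

\title{\bf A short proof of the convergence of\\ the $k$-means clustering for missing data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $k$-POD clustering fits cluster centers to incomplete data by minimizing the $k$-means loss over the observed entries.
A theorem of Terada and Guan states that, for bounded data, the fitted centers almost surely approach the set of minimizers of the expected loss, and their expected loss tends to the minimum.
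This note proves the theorem by expanding a square, applying the ordinary strong law of large numbers, and passing to a subsequence.
No uniform law of large numbers and no bound on the centers are needed.
Entries of the fitted centers are allowed to diverge, and every way of filling in the infinite entries of the limit turns out to be optimal.
The proof works for any missing mechanism and extends to data with a finite second moment.
\end{abstract}

\noindent{\it Keywords:} Incomplete data, $k$-POD clustering, almost sure convergence.

\section{Introduction}

The $k$-means clustering measures a set of centers by the squared distance from each data point to the nearest center.
If some coordinates of a point are missing, one can sum the squared differences over the remaining coordinates.
This gives the $k$-POD clustering of \citet{chi2016}; an equivalent method is due to \citet{wang2019}.

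For complete data, the large sample limit of the $k$-means clustering was found by \citet{pollard1981}.
The corresponding result for the $k$-POD clustering is the main theorem of \citet[Theorem~2.2]{terada2024}.\footnote{The journal version is \citet{terada2025}. All our comments on the statement and its proof refer to the arXiv version.}
It says that the estimator approaches the minimizers of the expected $k$-POD loss.
These need not minimize the expected $k$-means loss, which explains why the method can be inconsistent even for data missing completely at random (MCAR).

The proofs known to us place the centers in a compact set and establish uniform convergence of the loss there.
\citet{terada2024} restrict the centers to a ball, build brackets from a finite net, and apply the bracketing Glivenko--Cantelli theorem.
They then prove that the expected loss is continuous, and use this to separate the minimizers from the matrices at a given distance from them.
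\citet{guan2026} obtains uniform convergence from a Rademacher complexity bound.
That approach allows general missing mechanisms and yields rates; consistency is stated in probability, for a compact parameter set and a unique minimizer up to relabelling.

In this paper, we give a proof that needs neither the compact set nor uniform convergence.
It rests on the inequality
\begin{equation}\label{eq:square}
(x-a)^2-(x-b)^2=a^2-b^2+2x(b-a)\le a^2-b^2+2C|a-b|\qquad(|x|\le C).
\end{equation}
The right-hand side tends to $0$ as $b\to a$, and to $-\infty$ as $|b|\to\infty$.
Hence, at no cost in the limit, we may replace a convergent entry of the estimator by its limit and a divergent entry by any number we like.
Divergent entries do have to be dealt with, since the theorem concerns minimizers over all center matrices.
For example, if the data take only two values and $k=3$, then two centers achieve zero loss and the third may go anywhere as the sample grows.

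Several ingredients are classical.
Extending the strong law from a countable dense set by equicontinuity is a standard step.
Adding points at infinity to a parameter space belongs to the consistency method of \citet{wald1949}, as presented in \citet[Section~5.2.1]{vaart2000}, and centers at infinity were used in quantization by \citet{sabin1986}.
For complete data, \citet{jaffe2022} derives consistency from deterministic continuity arguments instead of uniform laws, and \citet{blanchard2025} obtain limit theorems after discarding divergent centers.
Our contribution is to treat divergence entry by entry, and to observe that \eqref{eq:square} then produces a whole affine set of minimizers that the estimator approaches.

\section{Convergence of $k$-POD clustering}

Let $(X_1,R_1),(X_2,R_2),\dots$ be independent and identically distributed in $\Rb^p\times\{0,1\}^p$, where $R_{ij}=1$ means that $X_{ij}$ is observed.
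\citet{terada2024} assume in addition that $R_i$ is independent of $X_i$ and that complete cases have positive probability.
We use neither assumption.

The rows of a matrix $\M=(\mu_{lj})\in\Rb^{k\times p}$ are the $k$ cluster centers.
The empirical and expected $k$-POD losses are
\begin{align*}
\Lh(\M)&=\frac1n\sum_{i=1}^n\min_{1\le l\le k}\sum_{j=1}^pR_{ij}(X_{ij}-\mu_{lj})^2,\\
L(\M)&=E\bigg[\min_{1\le l\le k}\sum_{j=1}^pR_{1j}(X_{1j}-\mu_{lj})^2\bigg].
\end{align*}
We write $\|\cdot\|$ for the Euclidean or Frobenius norm.

We first transfer \eqref{eq:square} to the two losses.
Given $C>0$, define, for real numbers $a,b$ and for $\A=(a_{lj})$ and $\B=(b_{lj})$ in $\Rb^{k\times p}$,
\[
\delta(a,b)=\max\{a^2-b^2+2C|a-b|,\,0\},
\qquad
\Delta(\A,\B)=\sum_{l=1}^k\sum_{j=1}^p\delta(a_{lj},b_{lj}).
\]
For each fixed $a$, the definition shows that
\begin{equation}\label{eq:delta}
\lim_{b\to a}\delta(a,b)=\lim_{b\to a}\delta(b,a)=\delta(a,a)=0
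\quad\text{and}\quad
\lim_{|b|\to\infty}\delta(a,b)=0.
\end{equation}

\begin{prop}\label{prop:compare}
Suppose that $\|X_1\|\le C$ almost surely.
On the event that $\|X_i\|\le C$ for all $i$, we have, for all $n$, $\A$ and $\B$,
\[
\Lh(\A)\le\Lh(\B)+\Delta(\A,\B)
\quad\text{and}\quad
L(\A)\le L(\B)+\Delta(\A,\B).
\]
\end{prop}
\begin{proof}
By \eqref{eq:square} and $\delta\ge0$, for every $i$ and $l$,
\[
\sum_{j=1}^pR_{ij}(X_{ij}-a_{lj})^2\le\sum_{j=1}^pR_{ij}(X_{ij}-b_{lj})^2+\Delta(\A,\B).
\]
Minimize over $l$, and then average over $i$ or take expectations.
\end{proof}

Let $\Mh$ be any minimizer of $\Lh$ over $\Rb^{k\times p}$.
One exists, since each of the finitely many assignments of points to clusters gives a linear least squares problem.
Let $\Mopt$ be the set of minimizers of $L$ over $\Rb^{k\times p}$, and let $d(\M,\Mopt)=\inf_{\M^\ast\in\Mopt}\|\M-\M^\ast\|$.
Proposition~\ref{prop:compare} shows that $L$ is continuous, so $\Mopt$ is closed and this infimum is attained if $\Mopt$ is nonempty.

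We can now state the main theorem. Its proof is in Appendix~\ref{app:main}.

\begin{theorem}[\citealp{terada2024}]\label{theorem:main}
Suppose that $\|X_1\|\le C$ almost surely for some constant $C$.
Then $\Mopt$ is nonempty and, with probability one, every choice of the minimizers $\Mh$ satisfies
\[
L\big(\Mh\big)\to\min_{\M}L(\M)
\quad\text{and}\quad
d\big(\Mh,\Mopt\big)\to0
\qquad(n\to\infty).
\]
\end{theorem}

Boundedness serves only to provide a function $\delta$ satisfying \eqref{eq:delta} and the two inequalities of Proposition~\ref{prop:compare}.
Another choice of $\delta$, made in Appendix~\ref{app:moment}, gives the following extension.
It is not used in the proof of Theorem~\ref{theorem:main}.

\begin{theorem}\label{theorem:moment}
The conclusions of Theorem~\ref{theorem:main} hold whenever $E\|X_1\|^2<\infty$.
\end{theorem}

This covers the Gaussian mixtures in the simulations of \citet{terada2024}.
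The exponent $2$ cannot be lowered, even for complete data \citep[Example~4.2]{blanchard2025}.

\section{Examples}

Two examples explain why we leave the centers unrestricted and take limits entry by entry.
The proofs do not depend on them.

First, a ball containing the data need not contain the optimal centers, even under MCAR with complete cases.
Let $p=3$ and $k=2$, and let $X_1$ be uniform on the standard basis vectors $e_1,e_2,e_3$.
Independently, let $R_1=(1,1,1)^T$ with probability $q=1/100$, and let $R_1=e_j$ with probability $(1-q)/3$ for each $j$.
The centers $(1,1,0)$ and $(0,0,1)$ have expected loss $2q/3$.
The event $X_1=R_1=e_j$ has probability $(1-q)/9$, so every $\M\in\Mopt$ satisfies
\[
\min_{l}(1-\mu_{lj})^2\le\frac{6q}{1-q}<\frac1{16}\qquad(j=1,2,3).
\]
Each of the three columns therefore has an entry above $3/4$.
One of the two rows contains two such entries, and its norm exceeds $3\sqrt2/4>1.06$, although $\|X_1\|=1$.
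Thus, restricting the centers to a ball that contains the data, as in Appendix~A of \citet{terada2024}, can change the problem.
A larger ball would suffice here, but no ball contains all the minimizers in the two-point example of Section~1.

Second, without complete cases, a center can diverge and still be needed.
Let $p=k=2$, let $X_1=(\pm1,0)^T$ with equal probabilities, and observe one coordinate chosen by an independent fair coin.
The centers $(1,0)$ and $(-1,n)$ have zero loss, so they are a valid choice of $\Mh$.
Discarding the second center raises the expected loss from $0$ to $1$.
Our proof keeps its entrywise limit $(-1,\infty)$ and concludes that the centers $(1,0)$ and $(-1,t)$ are optimal for every real $t$.

\section{Conclusions}

We have derived the almost sure convergence of the $k$-POD clustering from one scalar inequality and the ordinary strong law of large numbers.
The same inequality handles convergent and divergent entries, so there is no separate step to confine the centers, and no net, bracket or complexity bound is required.
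The result holds for arbitrary global minimizers and any missing mechanism.
The argument gives no rate of convergence; for rates under further assumptions, see \citet{guan2026}.

\appendix
\section{Proof of Theorem~\ref{theorem:main}}\label{app:main}

\begin{proof}
By the strong law of large numbers, with probability one, $\Lh(\B)\to L(\B)$ for all of the countably many matrices $\B$ with rational entries, and $\|X_i\|\le C$ for all $i$.
Fix such an outcome; the rest of the proof is deterministic.
For real $\A$ and rational $\B$, Proposition~\ref{prop:compare} gives
\[
\limsup_{n}\big|\Lh(\A)-L(\A)\big|\le\Delta(\A,\B)+\Delta(\B,\A).
\]
Letting $\B\to\A$, we obtain $\Lh(\A)\to L(\A)$ for every $\A\in\Rb^{k\times p}$.

It suffices to show that every subsequence has a further subsequence along which the two claimed limits hold.
We may therefore assume that, for each $(l,j)$, the $(l,j)$ entry of $\Mh$ tends to some $m_{lj}\in[-\infty,\infty]$.
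Call $\A\in\Rb^{k\times p}$ a \emph{completion} if $a_{lj}=m_{lj}$ whenever $m_{lj}$ is finite.
For a fixed completion $\A$, we have $\Delta(\A,\Mh)\to0$ by \eqref{eq:delta}.
For any $\B\in\Rb^{k\times p}$, Proposition~\ref{prop:compare} and the minimality of $\Mh$ give
\[
\Lh(\A)\le\Lh(\Mh)+\Delta(\A,\Mh)\le\Lh(\B)+\Delta(\A,\Mh),
\]
and in the limit $L(\A)\le L(\B)$.
Thus \emph{every completion belongs to $\Mopt$}. In particular, $\Mopt$ is nonempty.

Let $\A_n$ be the completion that agrees with $\Mh$ wherever $m_{lj}$ is infinite.
Then $\A_n\in\Mopt$, and $\A_n$ is obtained from $\Mh$ by replacing the convergent entries by their limits.
Hence $d(\Mh,\Mopt)\le\|\Mh-\A_n\|\to0$ and, by Proposition~\ref{prop:compare} and \eqref{eq:delta},
\[
0\le L(\Mh)-\min_{\M}L(\M)=L(\Mh)-L(\A_n)\le\Delta(\Mh,\A_n)\to0.\qedhere
\]
\end{proof}

The same proof covers the variant in which both losses are minimized over a nonempty compact set $K\subset\Rb^{k\times p}$, such as the product of balls in the appendix of \citet{terada2024}.
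In that case the only completion is the limit of $\Mh$, which lies in $K$, and we compare it with $\B\in K$.

\section{Proof of Theorem~\ref{theorem:moment}}\label{app:moment}

\begin{proof}
The loss $L$ is finite, because $L(\M)\le E(\|X_1\|+\|\M\|)^2$.
Let $P_n$ be the empirical distribution of $X_1,\dots,X_n$, let $P_\infty$ be the distribution of $X_1$, and put
\[
\tau(t)=\sup_{1\le n\le\infty}\int_{\|x\|>t}\|x\|^2\,dP_n(x)\qquad(t\ge0).
\]
With probability one, the strong law holds for these integrals at every integer $t\ge0$, and for $\Lh(\B)$ at every rational $\B$.
Fix such an outcome.
Then $\tau(0)<\infty$, and $\tau(t)\to0$ as $t\to\infty$.
Indeed, given $\epsilon>0$, choose an integer $t$ for which the integral with $n=\infty$ is below $\epsilon$.
All but finitely many of the other integrals are then below $\epsilon$, and the exceptional ones vanish once $t$ is increased sufficiently.

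Now redefine
\[
\delta(a,b)=\max_{1\le j\le p}\,\sup_{1\le n\le\infty}\int h(x_j;a,b)\,dP_n(x),
\]
where $h(y;a,b)=\max\{(y-a)^2-(y-b)^2,0\}$, and define $\Delta$ from $\delta$ as before.
For any observation $(x,r)$, the loss at $\A$ exceeds the loss at $\B$ by at most $\sum_{l,j}h(x_j;a_{lj},b_{lj})$.
So both inequalities of Proposition~\ref{prop:compare} hold with the new $\Delta$.

It remains to check \eqref{eq:delta}.
Expanding the squares and using the Cauchy--Schwarz inequality, we get
\[
\delta(a,b)\le|a-b|\,\big(|a|+|b|+2\tau(0)^{1/2}\big),
\]
which gives the first part.
For the second part, put $t=|a-b|/2-|a|$, and let $|b|$ be so large that $t\ge|a|$.
If $h(y;a,b)>0$, then $|a-b|\le|y-a|+|y-b|<2|y-a|$.
It follows that $|y|>t\ge|a|$ and $h(y;a,b)\le(y-a)^2\le4y^2$.
Hence $\delta(a,b)\le4\tau(t)\to0$ as $|b|\to\infty$.
The deterministic argument of Appendix~\ref{app:main} now applies without change.
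\end{proof}

\end{document}
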